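\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{pb}{Problem}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\tp}{\intercal}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\title{\bf Decentralized Control with Substitutable Actions\\ and Costly Effort: A Three-Controller Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study infinite-horizon decentralized LQG control in which every controller can substitute for every other. Over a finite horizon, such controllers are known to match the centralized cost without communicating, but their actions may grow exponentially and cancel. We charge each controller $\eps$ times its squared action and ask how fast the gap to the centralized cost vanishes with $\eps$. We assume nondegenerate sensor noise, stabilizing Riccati solutions and a steady-state initial covariance. For systems whose centralized compensator is unstable and has no eigenvalue on the unit circle, we prove a dichotomy. If every unstable mode of the compensator is driven by the sensors of at least three controllers, the optimal gap over all stabilizing strategies, linear or not, is $\Theta(1/\log(1/\eps))$, and periodic linear strategies attain this order. Otherwise, the gap is $O(\eps^\alpha)$ for some $\alpha>0$. The dichotomy holds in every dimension and for any number of controllers. Its logarithmic case includes a scalar plant with one step of input delay and three controllers.
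\end{abstract}

\section{Introduction}

Since Witsenhausen's counterexample \cite{wits}, most solved decentralized LQG problems have been ones in which signaling through the plant is of no use, such as partially nested problems \cite{hochu}. When signaling is useful, even the order of magnitude of the optimal cost is rarely known, because a lower bound must cover every nonlinear strategy. Over an infinite horizon, a notable exception is the constant-factor solution of Park and Sahai for a scalar plant with two controllers \cite{parksahai}. The recent characterization of linear optimality in \cite{luli} concerns Witsenhausen's two-stage problem.

Asghari and Nayyar \cite{an1,an2} found another source of tractability. Suppose that each controller can reproduce the effect of any other on the dynamics and on the cost. Then the centralized Kalman estimate can be written as a sum of local filter states, and each controller can apply the optimal gain to its own term. The centralized cost is attained over any finite horizon with no communication.

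This construction runs a separate copy of the centralized compensator at each controller. Optimal compensators can be unstable, and feedback stabilizes only the sum of the copies. The individual actions can then diverge, which a substitutable cost does not detect. Whether substitutability can replace communication in sustained operation therefore depends on how much individual effort is needed to come close to the centralized cost.

In this paper, we put a price $\eps$ on individual effort and study the average cost. For an unstable compensator with no eigenvalue on the unit circle, the answer is governed by the smallest number of controllers whose sensors drive one of its unstable modes. Under standard regularity assumptions, we show the following.
\begin{enumerate}
\item[(i)] If this number is at least three, every stabilizing strategy that comes within $\delta$ of the centralized cost needs effort exponential in $1/\delta$. The optimal gap is of order $1/\log(1/\eps)$, and restarting the local filters periodically attains this order. Nonlinear signaling can improve the gap by at most a constant factor.
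\item[(ii)] If this number is one or two, a nonlinear strategy makes the gap polynomially small in $\eps$. A single such mode is enough, however the other modes are shared.
\item[(iii)] Consequently, giving the controllers a second, independent plant to regulate can lower their total gap from logarithmic to polynomial.
\end{enumerate}
We are not aware of an earlier lower bound like (i), which covers all nonlinear strategies for a nonclassical infinite-horizon problem in arbitrary dimension and matches the order of the excess cost.

The closest work is \cite{an1,an2}, from which we take the model and the local filters. Additive decompositions of the Kalman filter go back to Speyer \cite{speyer}. The need for unstable compensators \cite{ybl}, its relation to sums of controllers \cite{vv}, and the benefit of time-varying decentralized feedback \cite{am} are classical topics in stabilization. Our lower bound is in the spirit of linearity testing \cite{blr}, and uses Gaussian chaos and hypercontractivity \cite{janson,nelson}. Our nonlinear strategy draws on signaling through the plant \cite{wits,ms,cg}, communication through unstable dynamics \cite{elia}, and modulo precoding \cite{tom}. Its rounding step is a version of the two-party rounding and lifting of additive shares used in cryptography \cite{dhrw,bks}.

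\subsection{Notation}
We write $X_{1:t}$ for the stacked vector of $X_1,\ldots,X_t$. The transpose, conjugate transpose and pseudo-inverse of $A$ are $A^\tp$, $A^*$ and $A^\dagger$. The Euclidean norm is $|\cdot|$, and $\|X\|_r=(\E|X|^r)^{1/r}$. A matrix is stable if its spectral radius is less than one. The relation $a\lesssim b$ means that $a\le cb$ for a constant $c$ that depends only on the system, and $a\asymp b$ means that $a\lesssim b\lesssim a$. The constants $c_0,c_1,\ldots$ are positive and also depend only on the system.

\section{Substitutable Actions}\label{sec:model}

A plant with state $X_t\in\mathbb R^d$ is operated by $n\ge2$ controllers. For $t\ge1$,
\[
X_{t+1}=AX_t+\sum_{i=1}^nB^iU^i_t+W_t,\qquad Y^i_t=C^iX_t+V^i_t .
\]
Stacking the observations gives $Y_t=CX_t+V_t$. The vectors $X_1\sim\mathcal N(0,\Sigma)$, $W_t\sim\mathcal N(0,\Sigma_w)$ and $V_t\sim\mathcal N(0,\Sigma_v)$, $t\ge1$, are independent. The cost at time $t$ is
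\begin{equation}\label{eq:cost}
\Big|MX_t+\sum_iN^iU^i_t\Big|^2+\eps\sum_i|U^i_t|^2 .
\end{equation}
The case $\eps=0$ is the output feedback model of \cite{an1}. The substitutability condition of that paper can be stated as follows.

\begin{assum}\label{as:1}
The matrices $\begin{bmatrix}B^i\\N^i\end{bmatrix}$, $i=1,\ldots,n$, have the same column space.
\end{assum}

Choose $B$ and $N$ so that the columns of $\begin{bmatrix}B\\N\end{bmatrix}$ are a basis of this space. Then $B^i=BT^i$ and $N^i=NT^i$ for surjective matrices $T^i$. The maps $T^i$ and $(T^i)^\dagger$ convert actions between the given model and the model with $B^i=B$ and $N^i=N$. They preserve the state, the observations and the first term of \eqref{eq:cost}, and they increase the second term by at most a constant factor. Such a factor does not affect our results. We therefore take $B^i=B$ and $N^i=N$, and write $U_t=\sum_iU^i_t$.

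We also assume that the centralized problem is regular and that its filter starts in steady state.

\begin{assum}\label{as:2}
$\Sigma_v\succ0$. There is $\Theta\succeq0$ such that $\Omega=N^\tp N+B^\tp\Theta B\succ0$ and
\begin{align*}
\Theta&=M^\tp M+A^\tp\Theta A-K^\tp\Omega K, & K&=-\Omega^{-1}(N^\tp M+B^\tp\Theta A),\\
\Sigma&=A(I-LC)\Sigma A^\tp+\Sigma_w, & L&=\Sigma C^\tp(C\Sigma C^\tp+\Sigma_v)^{-1}.
\end{align*}
The matrices $A_c=A+BK$ and $A_f=(I-LC)A$ are stable.
\end{assum}

Partition $L=[L^1\ \cdots\ L^n]$ according to the controllers, and let $B_f=(I-LC)B$. The state matrix of the centralized compensator is
\[
F=(I-LC)A_c=A_f+B_fK .
\]
Assumption \ref{as:2} does not imply that $F$ is stable.

\section{LQG problem with individual effort costs}

\subsection{Information Structure}
Controller $i$ knows its own observations and past actions. Since the latter are functions of the former, we write $U^i_t=g^i_t(Y^i_{1:t})$, where $g^i_t$ is any Borel function. A strategy $g=(g^i_t)$ is \emph{admissible} if all actions are square integrable and $\sup_t\E|X_t|^2<\infty$. Its performance $\mathcal J_\eps(g)$ is the limit superior of the time average of the expectation of \eqref{eq:cost}.

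\subsection{Optimal Strategies}

\begin{pb}\label{pb:1}
For $\eps>0$, minimize $\mathcal J_\eps(g)$ over admissible strategies.
\end{pb}

The benchmark is the following centralized problem.

\begin{pb}\label{pb:2}
Minimize $\mathcal J_0$ over admissible strategies when every action at time $t$ may depend on all of $Y_{1:t}$.
\end{pb}

Let $\mathcal J_c$ be the optimal cost in Problem \ref{pb:2}. We study the gap
\[
\mathcal G(\eps)=\inf_g\mathcal J_\eps(g)-\mathcal J_c .
\]
Charging for effort in Problem \ref{pb:2} would add only $O(\eps)$ to its cost. Up to such a term, $\mathcal G(\eps)$ is the price of decentralization.

For any strategy, define the local filters of \cite{an1}, with $S^i_0=0$ and $U^i_0=0$, by
\begin{equation}\label{eq:S}
S^i_t=A_fS^i_{t-1}+B_fU^i_{t-1}+L^iY^i_t .
\end{equation}
Each $S^i_t$ is a function of $Y^i_{1:t}$. Let
\[
Z_t=\sum_iS^i_t,\qquad \Delta_t=U_t-KZ_t,\qquad \nu_t=Y_t-C(AZ_{t-1}+BU_{t-1}).
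\]
The \emph{deviation} and the \emph{effort} of $g$ are
\[
\delta(g)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E|\Delta_t|^2,\qquad
P(g)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_i\E|U^i_t|^2 .
\]

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item Under any strategy, $\nu_t$ is independent of $Y_{1:t-1}$ and has law $\mathcal N(0,\Sigma_\nu)$, where $\Sigma_\nu=C\Sigma C^\tp+\Sigma_v\succ0$. Moreover,
\begin{align}
Z_t&=A_cZ_{t-1}+B\Delta_{t-1}+L\nu_t, \label{eq:Z}\\
Y_t&=C(A_cZ_{t-1}+B\Delta_{t-1})+\nu_t, \label{eq:Y}\\
Z_t&=FZ_{t-1}+B_f\Delta_{t-1}+LY_t. \label{eq:F}
\end{align}
\item The law $U_t=KZ_t$ is optimal in Problem \ref{pb:2}, and every admissible $g$ satisfies
\begin{equation}\label{eq:gap}
\mathcal J_\eps(g)-\mathcal J_c\asymp\delta(g)+\eps P(g).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Summing \eqref{eq:S} shows that $Z_t$ is the centralized Kalman estimate and that $\nu_t$ is its innovation. The distribution of $\nu_t$ and the independence of $X_t-Z_t$ from $Y_{1:t}$ are standard \cite{kv}. Substitution gives \eqref{eq:Z}--\eqref{eq:F}. Completing the square gives
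\[
\E|MX_t+NU_t|^2+\E[X_{t+1}^\tp\Theta X_{t+1}]-\E[X_t^\tp\Theta X_t]=\mathcal J_c+\E[\Delta_t^\tp\Omega\Delta_t],
\]
with $\mathcal J_c=\operatorname{tr}(\Theta\Sigma_w)+\operatorname{tr}(K^\tp\Omega K(I-LC)\Sigma)$. Averaging over $t$ proves the second part.
\end{proof}

\subsection{Main results}

The strategy of \cite{an1} is $U^i_t=KS^i_t$. It gives $\Delta_t=0$ and $S^i_t=FS^i_{t-1}+L^iY^i_t$. If $F$ is stable, its effort is finite and $\mathcal G(\eps)\lesssim\eps$. For unstable $F$, the relevant quantity is the following.

\begin{defn}
Suppose that $F$ has an eigenvalue outside the closed unit disc. The \emph{sharing index} is
\[
s_*=\min\big\{\#\{i:w^*L^i\ne0\}\ :\ w\ne0,\ w^*F=\lambda w^*,\ |\lambda|>1\big\}.
\]
\end{defn}

Since $F+LCA_c=A_c$ is stable, $s_*\ge1$.

\begin{theo}\label{th:1}
Let Assumptions \ref{as:1} and \ref{as:2} hold. Suppose that $F$ is unstable, that it has no eigenvalue on the unit circle, and that $s_*\ge3$. Then every admissible strategy with finite effort satisfies
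\begin{equation}\label{eq:main}
\delta(g)\ge\frac{c_0}{\log(2+P(g))}.
\end{equation}
For all sufficiently small $\eps$,
\[
\mathcal G(\eps)\asymp\frac1{\log(1/\eps)},
\]
and periodic linear strategies attain this order.
\end{theo}

\emph{Proof Outline:} The unstable part of $Z_t$ is a sum of local functions of the past, by \eqref{eq:S}. Solving \eqref{eq:F} backward shows that it is also nearly a sum of local functions of the future. The difference is an approximate relation $\sum_if_i(Y^i)\approx0$, and a new relation appears every few steps. The mean square of such a sum depends only on the joint laws of pairs of controllers. When $s_*\ge3$ and the deviation is small, these laws are nearly Gaussian, and we show that they allow only boundedly many independent relations. A volume comparison then forces the functions $f_i$ to be exponentially large.

The next result shows that the number three cannot be lowered in any system.

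\begin{theo}\label{th:2}
Let Assumptions \ref{as:1} and \ref{as:2} hold. Suppose that $F$ has an eigenvalue outside the closed unit disc and that $s_*\le2$. Then there is $\alpha>0$, depending on the system, such that $\mathcal G(\eps)\lesssim\eps^\alpha$ for all sufficiently small $\eps$.
\end{theo}

The eigenvector test for stabilizability turns the two theorems into the following criterion.

\begin{cor}\label{cor:1}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and suppose that $F$ has no eigenvalue on the unit circle. Then $\mathcal G(\eps)\asymp1/\log(1/\eps)$ if and only if $F$ is unstable and $(F,L)$ remains stabilizable when the columns of any two controllers are deleted from $L$. In every other case, $\mathcal G(\eps)\lesssim\eps^\alpha$ for some $\alpha>0$.
\end{cor}

\begin{exmp}\label{ex:1}
Consider the scalar plant with input delay
\[
x_{t+1}=2x_t+\sum_iU^i_{t-1}+w_t,\qquad Y^i_t=x_t+V^i_t,
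\]
with cost $x_t^2+\eps\sum_i(U^i_t)^2$. The noises are independent, with arbitrary positive variances. Take $X_t=(x_t,U_{t-1})$. Then $X^\tp\Theta X=X_{(1)}^2+(2X_{(1)}+X_{(2)})^2$ and $K=-[4\ \ 2]$. Also $L^i=[l_i\ \ 0]^\tp$ with $l_i>0$. Put $l=\sum_il_i<1$. The filter equation reads $\Sigma_{11}=4(1-l)\Sigma_{11}+\E[w_t^2]$, so $l>3/4$. We obtain
\[
F=\begin{bmatrix}1-l\\-2\end{bmatrix}\begin{bmatrix}2&1\end{bmatrix}.
\]
Its eigenvalues are $0$ and $-2l<-3/2$, and the latter has left eigenvector $[2\ \ 1]$. Hence $s_*=n$, and Theorem \ref{th:1} applies for every $n\ge3$. If instead only controller 1 measures $x_t$ and the others see pure noise, then $s_*=1$.
\end{exmp}

\begin{cor}\label{cor:2}
Take a system that satisfies the hypotheses of Theorem \ref{th:1}. Let the same controllers also operate a second, independent system that satisfies Assumptions \ref{as:1} and \ref{as:2}, and add the two costs.
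\begin{enumerate}
\item If the second compensator is stable, the combined gap is of order $1/\log(1/\eps)$.
\item If the second system has sharing index one or two, the combined gap is $O(\eps^\alpha)$ for some $\alpha>0$.
\end{enumerate}
\end{cor}

\begin{proof}
The combined compensator is block diagonal. In the first case, its unstable left eigenvectors are those of the first system, padded with zeros. In the second case, they include those of the second system.
\end{proof}

In the first case, the second system may simply be a Gaussian communication channel with a fixed price on its total input power. Such a channel does not change the order of the gap, whatever its signal-to-noise ratio. By contrast, a second copy of Example \ref{ex:1} observed by one controller does change it.

\section{Proof of Theorem \ref{th:1}}

Fix $\sigma\in(0,1)$ larger than the spectral radii of $A_c$ and $A_f$, and larger than $1/|\lambda|$ for every eigenvalue $\lambda$ of $F$ with $|\lambda|>1$.

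\subsection{The upper bound}\label{sec:upper}

This subsection uses only Assumptions \ref{as:1} and \ref{as:2}. We let each controller add a \emph{jump} $J^i_t$ to its filter state and a \emph{pulse} $\Psi^i_t$ to its action, both chosen from its own information:
\begin{equation}\label{eq:mod}
U^i_t=K\hat S^i_t+\Psi^i_t,\qquad
\hat S^i_t=F\hat S^i_{t-1}+B_f\Psi^i_{t-1}+L^iY^i_t+J^i_t,
\end{equation}
with $\hat S^i_0=0$ and $\Psi^i_0=0$. Let $\hat S_t$, $J_t$ and $\Psi_t$ denote the sums over $i$, and put $R_t=\hat S_t-Z_t$. Then
\begin{equation}\label{eq:R}
R_t=A_fR_{t-1}+J_t,\qquad \Delta_t=KR_t+\Psi_t .
\end{equation}
By \eqref{eq:Z} and \eqref{eq:R}, $\Xi_t=(Z_t,R_t)$ is the state of a linear system with inputs $\nu,J,\Psi$. The $t$th power of its transition matrix has norm $\lesssim\sigma^t$. Also,
\begin{equation}\label{eq:dev}
\delta(g)\lesssim\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\big[|J_t|^2+|\Psi_t|^2\big].
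\end{equation}

\begin{lem}\label{lem:epoch}
Let $\Lambda\ge1$, and let $\tau$ exceed a constant depending on the system. Suppose that $|\hat S^i_t|\le\Lambda$ whenever $\tau$ divides $t$, and that all pulses, and all jumps at other times, have norm at most $\Lambda$. Then \eqref{eq:mod} is admissible, and
\[
\sup_t\big(\|\Xi_t\|_8+\|J_t\|_8\big)\lesssim\Lambda,\qquad P(g)\lesssim\Lambda^2(1+\|F\|)^{2\tau}.
\]
\end{lem}

\begin{proof}
Let $t$ be a positive multiple of $\tau$, and let $\Xi^-_t$ be the value of $\Xi_t$ before the jump at time $t$. Minkowski's inequality gives $\|\Xi^-_t\|_8\lesssim\sigma^\tau\|\Xi_{t-\tau}\|_8+\Lambda$. The jump does not change $Z_t$, so $|\Xi_t|\le2|\Xi_t^-|+n\Lambda$. For large $\tau$ this recursion is a contraction. Hence $\|\Xi_t\|_8\lesssim\Lambda$ at multiples of $\tau$, and therefore at all times. At multiples of $\tau$ we also have $|J_t|\le|\Xi_t|+|\Xi_t^-|$.

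Admissibility follows because $X_t-Z_t$ has constant covariance. Finally, \eqref{eq:Y} gives $\|Y_t\|_2\lesssim\Lambda$. Iterating \eqref{eq:mod} for at most $\tau$ steps gives $\|\hat S^i_t\|_2\lesssim\Lambda(1+\|F\|)^\tau$.
\end{proof}

Now use no pulses, and let every controller jump to $\hat S^i_t=0$ at the multiples of $\tau$ and make no other jumps. This strategy is linear and periodic. Lemma \ref{lem:epoch} with $\Lambda=1$, together with \eqref{eq:gap} and \eqref{eq:dev}, gives
\[
\mathcal G(\eps)\lesssim\tau^{-1}+\eps(1+\|F\|)^{2\tau}.
\]
Taking $\tau$ to be a small constant times $\log(1/\eps)$ proves the upper bound.

The lower bound on $\mathcal G$ follows from \eqref{eq:gap} and \eqref{eq:main}, since any strategy with $\mathcal J_\eps(g)-\mathcal J_c\le1$ has $P(g)\lesssim1/\eps$. It remains to prove \eqref{eq:main}.

\subsection{Reduction to a finite window}

Fix an admissible $g$ with finite effort, and put $\bar P=2+P(g)$. Let $T\ge1$, and suppose that $\delta(g)\le\bar\delta$ for some $\bar\delta\in(0,1]$. We will choose $T$ and $\bar\delta$ so as to reach a contradiction.

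The recursions \eqref{eq:S} and \eqref{eq:Z} are stable. Together with \eqref{eq:Y}, this shows that
\[
|\Delta_t|^2/\bar\delta+|Z_t|^2+|Y_t|^2+\sum_i|S^i_t|^2/\bar P
\]
has long-run average expectation $\lesssim1$. Its expected sum over some block of $T+1$ consecutive times is thus $\lesssim T$. The same is true conditionally on some value of the observations up to the first time of the block. Fix that value, and renumber the block as $0,\ldots,T$. From now on all expectations are conditional on the fixed past, so that
\begin{equation}\label{eq:window}
\sum_{t=0}^T\E|\Delta_t|^2\lesssim\bar\delta T,\qquad
\sum_{t=0}^T\E\big[|Z_t|^2+|Y_t|^2\big]\lesssim T,\qquad
\sum_{t=0}^T\E|S^i_t|^2\lesssim\bar PT .
\end{equation}
The innovations $\nu_1,\ldots,\nu_T$ are still independent with law $\mathcal N(0,\Sigma_\nu)$. The quantities at time $0$ are constants, and $S^i_t$ is a function of $Y^i_{1:t}$.

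Write $\xi^i=Y^i_{1:T}$, and let $\mu$ be the law of $(\xi^1,\ldots,\xi^n)$. Let $\gamma$ be the Gaussian law obtained from \eqref{eq:Z} and \eqref{eq:Y} with the same $Z_0$ and with $\Delta\equiv0$. Both laws have positive densities. Subscripts denote marginals, so that $\mu_{ij}$ is the law of $(\xi^i,\xi^j)$.

Let $\Pi$ be the spectral projection of $F$ onto its unstable subspace. We write $F^{-s}\Pi$ for the inverse powers of $F$ on that subspace, composed with $\Pi$. Then $\|F^{-s}\Pi\|\lesssim\sigma^s$.

\begin{lem}\label{lem:pairs}
There are constants $c_1<c_2$ such that, for every $T$ and all $i\ne j$:
\begin{enumerate}
\item Under $\gamma$, all eigenvalues of the covariance of $Y_{1:T}$ are at most $c_2$, and at most $d$ of them are below $c_1$.
\item Under $\gamma$, the covariance of $(\xi^i,\xi^j)$ is at least $c_1I$.
\item The total variation distance between $\mu_{ij}$ and $\gamma_{ij}$ is $\lesssim\sqrt{\bar\delta T}$.
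\end{enumerate}
\end{lem}

\begin{proof}
Under $\gamma$, the centered observations are $y=\mathcal H\nu$ for a matrix $\mathcal H$ with $\|\mathcal H\|\lesssim1$, because $A_c$ is stable. The inverse map is
\begin{equation}\label{eq:inv}
z_0=0,\qquad z_t=Fz_{t-1}+Ly_t,\qquad \nu_t=y_t-CA_cz_{t-1}.
\end{equation}
On the subspace $\{y:\Pi z_T=0\}$, whose codimension is at most $d$, we have $\Pi z_t=-\sum_{s=1}^{T-t}F^{-s}\Pi Ly_{t+s}$. The component $(I-\Pi)z_t$ obeys a stable recursion, since $F$ has no eigenvalue on the unit circle. Thus $|\nu|\lesssim|y|$ on this subspace. The min-max principle gives part 1.

Since $s_*\ge3$, the pair $(F,L)$ is stabilizable without the columns $L^i$ and $L^j$. Choose $G$, with block rows $i$ and $j$ equal to zero, such that $F+LG$ is stable. Given arbitrary sequences $y^i$ and $y^j$, take the other blocks of $y_t$ from $Gz_{t-1}$. Then \eqref{eq:inv} gives $|\nu|\lesssim|y^i|+|y^j|$. So the rows of $\mathcal H$ that belong to controllers $i$ and $j$ have a right inverse of norm $\lesssim1$. This proves part 2.

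For part 3, work under the actual strategy, and define
\[
e_0=0,\quad e_t=(F+LG)e_{t-1}-B_f\Delta_{t-1},\quad \tilde Y_t=Y_t+Ge_{t-1},\quad \tilde Z_t=Z_t+e_t .
\]
By \eqref{eq:F}, $\tilde Z_t=F\tilde Z_{t-1}+L\tilde Y_t$. Hence $(\tilde Z,\tilde Y)$ solves \eqref{eq:Z} and \eqref{eq:Y} with $\Delta\equiv0$ and with input
\[
\tilde\nu_t=\tilde Y_t-CA_c\tilde Z_{t-1}=\nu_t+\eta_t,\qquad \eta_t=CB\Delta_{t-1}+(G-CA_c)e_{t-1}.
\]
The drift $\eta_t$ is a function of $\nu_{1:t-1}$, and so, inductively, of $\tilde\nu_{1:t-1}$. By the chain rule, the relative entropy of the law of $\tilde\nu_{1:T}$ with respect to that of $\nu_{1:T}$ is
\[
\frac12\sum_{t=1}^T\E[\eta_t^\tp\Sigma_\nu^{-1}\eta_t]\lesssim\sum_{t=0}^{T}\E|\Delta_t|^2\lesssim\bar\delta T .
\]
Since $\tilde Y^i=Y^i$ and $\tilde Y^j=Y^j$, data processing and Pinsker's inequality complete the proof.
\end{proof}

\subsection{Approximate additive relations}

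Let $\mathcal L=\bigoplus_iL^2(\gamma_i)$, with $\|f\|^2=\sum_i\|f_i\|^2$. We first show that, under $\gamma$, functions of different controllers can nearly cancel in only boundedly many ways.

We use two standard facts \cite[Chapters 2, 4 and 5]{janson}. Let $H_i\subset L^2(\gamma)$ be the space of centered linear functions of $\xi^i$, and let $H=\sum_iH_i$.
\begin{itemize}
\item \emph{Chaos decomposition.} $L^2(\gamma)$ is isometric to the orthogonal sum, over $q\ge0$, of the spaces of symmetric tensors in $H^{\otimes q}$. Functions of $\xi^i$ correspond to symmetric tensors in the spaces $H_i^{\otimes q}$.
\item \emph{Hypercontractivity} \cite{nelson}. If $|\langle u,v\rangle|\le\rho<1$ for all unit vectors $u\in H_i$ and $v\in H_j$, then under $\gamma$,
\begin{equation}\label{eq:hyper}
\big\|\E_\gamma[\phi(\xi^j)\mid\xi^i]\big\|_2\le\|\phi(\xi^j)\|_{1+\rho^2}\qquad\text{for all }\phi .
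\end{equation}
\end{itemize}
For $i\ne j$ and such unit vectors, Lemma \ref{lem:pairs} gives $\|u\pm v\|^2\ge2c_1/c_2$. We may therefore take $\rho=1-c_1/c_2$.

\begin{lem}\label{lem:gauss}
There are constants $D$ and $c_3$, independent of $T$, and a closed subspace $\mathcal V\subset\mathcal L$ of codimension at most $D$, such that
\[
\E_\gamma\Big[\Big(\sum_if_i(\xi^i)\Big)^2\Big]\ge c_3\|f\|^2\qquad\text{for all }f\in\mathcal V .
\]
\end{lem}

\begin{proof}
Different degrees are orthogonal, so we may treat each degree $q$ separately. In degree $q$, $|\langle f_i,f_j\rangle|\le\rho^q\|f_i\|\|f_j\|$ for $i\ne j$. Choose $q_0$ with $n\rho^{q_0}\le1/2$. For $q\ge q_0$, the inequality then holds with constant $1/2$ and with no constraint. In degree zero we require $f_i=0$.

Next consider the quadratic form $u\mapsto\|\sum_iu_i\|^2$ on $\bigoplus_iH_i$. By part 1 of Lemma \ref{lem:pairs} and the min-max principle, at most $d$ of its eigenvalues are below $c_1/c_2$. Let $\mathcal N_i\subset H_i$ be spanned by the $i$th components of the corresponding eigenvectors, so that $\dim\mathcal N_i\le d$. Let $\pi_i$ be the orthogonal projection of $H_i$ onto the orthogonal complement of $\mathcal N_i$ in $H_i$. Then
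\[
\Big\|\sum_iu_i\Big\|^2\ge\frac{c_1}{c_2}\sum_i\|\pi_iu_i\|^2\qquad\text{for all }u_i\in H_i .
\]
Let $1\le q<q_0$. Expanding the last $q-1$ tensor factors in an orthonormal basis of $H^{\otimes(q-1)}$, and applying this inequality to each coefficient, gives
\[
\Big\|\sum_if_i\Big\|^2\ge\frac{c_1}{c_2}\sum_i\|(\pi_i\otimes I)f_i\|^2 .
\]
Require $f_i$ to be orthogonal to $\mathcal N_i^{\otimes q}$. The $q$ copies of $\pi_i$ that act on the separate factors of $H_i^{\otimes q}$ are commuting projections with common kernel $\mathcal N_i^{\otimes q}$. By the symmetry of $f_i$, it follows that $\|f_i\|^2\le q\|(\pi_i\otimes I)f_i\|^2$.

The lemma thus holds with $c_3=\min\{1/2,\,c_1/(c_2q_0)\}$ and $D=n\sum_{q<q_0}d^q$.
\end{proof}

Closeness in total variation does not by itself transfer this inequality to $\mu$, because the functions are unbounded and rare events may dominate. The next lemma removes one exceptional set for each controller, chosen independently of the functions.

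\begin{lem}\label{lem:robust}
There is $\zeta>0$, independent of $T$, with the following property. Suppose that $\mu_{ij}$ is within $\zeta$ of $\gamma_{ij}$ in total variation for all $i\ne j$. Then there are sets $\mathcal A_i$ with $\gamma_i(\mathcal A_i)\ge3/4$ such that, for all $f_i\in L^2(\mu_i)$, the functions $\hat f_i=f_i\mathbf 1_{\mathcal A_i}$ satisfy
\begin{align}
\|\hat f\|^2&\le2\sum_i\E_\mu[f_i^2], \label{eq:rob1}\\
\|\hat f\|^2&\le\frac2{c_3}\,\E_\mu\Big[\Big(\sum_if_i\Big)^2\Big]\qquad\text{whenever }\hat f\in\mathcal V. \label{eq:rob2}
\end{align}
Here the norms are those of $\mathcal L$.
\end{lem}

\begin{proof}
Define a measure $\mu'\le\mu$ by
\[
\frac{d\mu'}{d\mu}=\prod_{i<j}\min\Big\{1,\frac{d\gamma_{ij}}{d\mu_{ij}}\Big\}.
\]
Then $\mu'_{ij}\le\gamma_{ij}$, and $\mu'$ has mass at least $1-n^2\zeta$. Hence $b_i=1-d\mu'_i/d\gamma_i$ lies in $[0,1]$, and $\int b_i\,d\gamma_i\le n^2\zeta$.

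Put $\kappa=c_3/(2n^2)\le1/2$ and $\beta=n^2\zeta/\kappa$. Define increasing sequences of sets by
\[
\mathcal B_i^0=\{b_i>\kappa\},\qquad
\mathcal B_i^{r+1}=\mathcal B_i^0\cup\bigcup_{j\ne i}\big\{\xi^i:\gamma(\xi^j\in\mathcal B_j^r\mid\xi^i)>\kappa\big\}.
\]
Markov's inequality gives $\gamma_i(\mathcal B_i^0)\le\beta$. If $\gamma_j(\mathcal B_j^r)\le2\beta$ for all $j$, then \eqref{eq:hyper} and Chebyshev's inequality give
\[
\gamma_i(\mathcal B_i^{r+1})\le\beta+n\kappa^{-2}(2\beta)^{2/(1+\rho^2)}.
\]
The exponent exceeds one. We can thus choose $\zeta$ so small that the right side is at most $2\beta$ and $2\beta\le1/4$. Let $\mathcal A_i$ be the complement of $\bigcup_r\mathcal B_i^r$. Then $\gamma_i(\mathcal A_i)\ge3/4$, and by monotone convergence,
\begin{equation}\label{eq:core}
b_i\le\kappa\quad\text{and}\quad\gamma(\xi^j\notin\mathcal A_j\mid\xi^i)\le\kappa\qquad\text{on }\mathcal A_i,\text{ for all }j\ne i .
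\end{equation}
The first inequality implies that $\gamma_i\le2\mu_i$ on $\mathcal A_i$, which proves \eqref{eq:rob1}.

The measure $\gamma_{ij}-\mu'_{ij}$ is nonnegative, with marginals $b_i\gamma_i$ and $b_j\gamma_j$. Expanding the square and using $2\hat f_i\hat f_j\le\hat f_i^2+\hat f_j^2$, we get
\[
\int\Big(\sum_i\hat f_i\Big)^2d\gamma-\int\Big(\sum_i\hat f_i\Big)^2d\mu'
\le n\sum_i\int\hat f_i^2\,b_i\,d\gamma_i\le n\kappa\|\hat f\|^2 .
\]
On $\prod_i\mathcal A_i$ we have $\sum_i\hat f_i=\sum_if_i$. Elsewhere we use $(\sum_i\hat f_i)^2\le n\sum_i\hat f_i^2$. With \eqref{eq:core}, this gives
\begin{align*}
\int\Big(\sum_i\hat f_i\Big)^2d\mu'
&\le\E_\mu\Big[\Big(\sum_if_i\Big)^2\Big]+n\sum_i\sum_{j\ne i}\int\hat f_i^2\,\mathbf 1\{\xi^j\notin\mathcal A_j\}\,d\gamma_{ij}\\
&\le\E_\mu\Big[\Big(\sum_if_i\Big)^2\Big]+n(n-1)\kappa\|\hat f\|^2 .
\end{align*}
The two error terms add up to $(c_3/2)\|\hat f\|^2$. Lemma \ref{lem:gauss} now gives \eqref{eq:rob2}.
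\end{proof}

\subsection{Counting the relations}

Since $s_*\ge1$, we have $\Pi L\ne0$. After renumbering the controllers, fix a vector $v$ with $v^\tp F^{-1}\Pi L^1\ne0$. Let $T=mk$, where $k$ and $m\ge2D$ will be chosen below. For $j=1,\ldots,m$, put $t=(j-1)k$ and define
\[
f^j_i=v^\tp\Big(\Pi S^i_t+\sum_{s=1}^kF^{-s}\Pi L^iY^i_{t+s}\Big).
\]
This is a function of $Y^i_{1:jk}$. Solving \eqref{eq:F} backward from time $t+k$ gives
\[
\sum_if^j_i=v^\tp\Big(F^{-k}\Pi Z_{t+k}-\sum_{s=1}^kF^{-s}\Pi B_f\Delta_{t+s-1}\Big).
\]
By \eqref{eq:window} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:energy}
\sum_{j=1}^m\E_\mu\Big[\Big(\sum_if^j_i\Big)^2\Big]\lesssim mk(\sigma^{2k}+\bar\delta),\qquad \E_\mu[(f^j_i)^2]\lesssim mk\bar P .
\end{equation}

Take $\bar\delta=\delta_0/T$, where the constant $\delta_0\le1$ is small enough for Lemma \ref{lem:robust} to apply. This is possible by part 3 of Lemma \ref{lem:pairs}. Let $\Gamma$ be the Gram matrix of $\hat f^1,\ldots,\hat f^m$ in $\mathcal L$. We bound its determinant from both sides.

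\emph{Lower bound.} Subtract from $f^j_1$ any linear combination of $f^1_1,\ldots,f^{j-1}_1$. With $t=(j-1)k$, the result has the form $u^\tp Y^1_{t+1:t+k}+\psi(Y^1_{1:t})$, where $|u|\ge|v^\tp F^{-1}\Pi L^1|$. Under $\gamma$ and given $Y^1_{1:t}$, this variable is Gaussian. Its variance is at least $c_1|u|^2$, by part 2 of Lemma \ref{lem:pairs}. Whatever its mean, its absolute value exceeds $\sqrt{c_1}|u|/2$ with probability at least $1/2$. The intersection of this event with $\mathcal A_1$ has probability at least $1/4$.

Thus the squared distance from $\hat f^j$ to the span of $\hat f^1,\ldots,\hat f^{j-1}$ is at least a constant $c_4$, independent of $k$ and $m$. The Gram determinant is the product of these squared distances, so
\begin{equation}\label{eq:det}
\det\Gamma\ge c_4^m .
\end{equation}

\emph{Upper bound.} The vectors $a\in\mathbb R^m$ with $\sum_ja_j\hat f^j\in\mathcal V$ form a subspace of dimension at least $m-D$. Choose an orthonormal basis $a^1,\ldots,a^m$ of $\mathbb R^m$ whose first $m-D$ members lie in it. Apply \eqref{eq:rob2} to each of these members and sum. Bessel's inequality and \eqref{eq:energy} give
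\[
\sum_{r=1}^{m-D}(a^r)^\tp\Gamma a^r\le\frac2{c_3}\sum_{j=1}^m\E_\mu\Big[\Big(\sum_if^j_i\Big)^2\Big]\le c_5\,m\,(k\sigma^{2k}+\delta_0).
\]
Fix $k$ with $c_5k\sigma^{2k}\le c_4/16$, and decrease $\delta_0$ so that $c_5\delta_0\le c_4/16$. Since $m\ge2D$, the terms on the left then have average at most $c_4/4$. For each of the other $D$ basis vectors, \eqref{eq:rob1} and \eqref{eq:energy} give $(a^r)^\tp\Gamma a^r\le\operatorname{tr}\Gamma\le c_6m^2\bar P$. Hadamard's inequality and the inequality of arithmetic and geometric means yield
\[
\det\Gamma\le(c_4/4)^{m-D}\,(c_6m^2\bar P)^D .
\]

Comparing this with \eqref{eq:det}, we obtain
\[
4^{m-D}\le(c_6m^2\bar P/c_4)^D .
\]
This is false for $m=\lceil c_7\log\bar P\rceil$ and every $\bar P\ge2$, if $c_7$ is large enough. The supposition $\delta(g)\le\bar\delta$ must therefore fail for this $m$. Hence $\delta(g)>\delta_0/(mk)$, which is \eqref{eq:main}. \qed

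\begin{rem}
The bound also holds for strategies that use shared or private randomness independent of the system. One fixes the random seeds together with the past when selecting the window.
\end{rem}

\section{Proof of Theorem \ref{th:2}}

We use strategies of the form \eqref{eq:mod}. From time to time, each controller rounds its filter state to a coarse lattice and discards the lattice part. The discarded parts are large, but their sum, which we call the \emph{carry}, is small. It must be restored exactly. A mode driven by at most two controllers lets the others pass the necessary information to those two at negligible cost. The two then split the carry between them, although neither needs to learn it.

\subsection{The two distinguished controllers}

Choose $w\ne0$ with $w^*F=\lambda w^*$ and $|\lambda|>1$, such that $w^*L^i\ne0$ for at most two indices $i$. Take $w$ real if $\lambda$ is real.

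\begin{lem}\label{lem:hear}
There are $i$ and $k_1\ge0$ such that $w^*L^i\ne0$ and $C^iA_c^{k_1}B\ne0$.
\end{lem}

\begin{proof}
Otherwise $w^*LCA_c^sB=0$ for all $s\ge0$. Since $F=A_c-LCA_c$, it follows that $w^*A_c^{s+1}B=\lambda w^*A_c^sB$. As $A_c$ is stable, this forces $w^*B=0$. Hence $w^*B_f=0$, and $w^*A_f=w^*F=\lambda w^*$. This contradicts the stability of $A_f$.
\end{proof}

Number the controllers so that $w^*L^i=0$ for $i\ge3$ and Lemma \ref{lem:hear} holds with $i=2$. Choose vectors $b$ and $u$ with $b^\tp C^2A_c^{k_1}Bu=1$. Let $a=\operatorname{Re}w$, so that $a^\tp F^s=\operatorname{Re}(\lambda^sw^*)$. Then, for all $s\ge0$,
\begin{equation}\label{eq:a}
a^\tp F^sL^i=0\quad(i\ge3),\qquad |a^\tp F^s|\gtrsim|\lambda|^s .
\end{equation}
For nonreal $\lambda$, the second relation holds because $\operatorname{Re}w$ and $\operatorname{Im}w$ are linearly independent.

\subsection{The strategy}

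Let $\ell$ be a large integer, and put
\[
h=(\log\ell)^2,\qquad Q=3\ell^2,\qquad \omega=\ell^2+\ell/3,\qquad \varphi(x)=\ell\,\big\lfloor(x\bmod Q)/\ell\big\rfloor .
\]
Call $x\in\mathbb R$ \emph{safe} if its distance from $\ell\mathbb Z$ exceeds $h$ and its distance from $Q\mathbb Z$ exceeds $(n+1)\ell$. For large $\ell$, the following facts hold.
\begin{enumerate}
\item[(S1)] The unsafe points occupy a fraction $\lesssim h/\ell$ of each period of length $Q$.
\item[(S2)] At least one of $x$, $x+\omega$, $x+2\omega$ is safe, since each of the two conditions fails for at most one of them.
\item[(S3)] If $x$ is safe, $q\in\ell\mathbb Z$, $|q|\le n\ell$ and $|e|\le h$, then $\varphi(x)-\varphi(x-q-e)=q$. Indeed, the shift by $e$ crosses no point of $\ell\mathbb Z$, and the whole shift crosses no point of $Q\mathbb Z$.
\end{enumerate}
Let $k>k_1$ be the smallest integer with $|a^\tp F^k|\ge\ell^3$ and $\sigma^k\le1/\ell$. Put $\Lambda=\ell^3(1+\|F\|)^{2kd}$. Let $k_0$ be the smallest integer with $\sigma^{k_0}\le\Lambda^{-2}$, and put $\tau=k_0+2kd$. Then $\tau\asymp\log\ell$, and $\Lambda$ is bounded by a fixed power of $\ell$.

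The strategy works in epochs of length $\tau$. Times are counted from the start of the current epoch. All jumps and pulses not specified below are zero.

\medskip\noindent\emph{Step 1.} At time $k_0$, before any jump, each controller writes its state as $q^i+r^i$, with $q^i\in\ell\mathbb Z^d$ and $r^i\in[-\ell/2,\ell/2)^d$. The carry is $q=\sum_iq^i$.

\medskip\noindent\emph{Step 2.} For each coordinate $m=1,\ldots,d$, let $t_m=k_0+2k(m-1)$, and let $\theta$ be a deterministic offset specified below.
\begin{enumerate}
\item[(a)] At time $t_m$, each controller $i\ge3$ makes a shortest jump after which $a^\tp F^k\hat S^i_{t_m}\equiv r^i_m\pmod Q$. The norm of this jump is at most $Q/\ell^3=3/\ell$.
\item[(b)] At time $t_m+k$, controllers $i=1,2$ compute $x^i=a^\tp\hat S^i_{t_m+k}-r^i_m$. Controller 1 finds the least $j\in\{0,1,2\}$ for which $x^1+\theta+j\omega$ is safe, and applies the pulse $jhu$.
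\item[(c)] Controller 2 finds the element $\hat\jmath$ of $\{0,1,2\}$ nearest to $b^\tp Y^2_{t_m+k+k_1+1}/h$.
\item[(d)] The two controllers record $\tilde q^1_m=\varphi(x^1+\theta+j\omega)$ and $\tilde q^2_m=-\varphi(-x^2+\theta+\hat\jmath\omega)$, respectively.
\end{enumerate}

\noindent\emph{Step 3.} Put $\tilde q^i=0$ for $i\ge3$. At time $\tau$, controller $i$ jumps by $F^{2kd}(\tilde q^i-q^i)$. If the resulting state would have norm greater than $\Lambda$, it jumps to zero instead.

\medskip
There is one offset for each epoch and coordinate, and we choose the offsets in chronological order. The law of $x^1$ depends only on earlier offsets. By (S1) and Fubini's theorem, some $\theta\in[0,Q)$ gives
\begin{equation}\label{eq:flag}
\Pr(j\ne0)\lesssim h/\ell .
\end{equation}
With these offsets, and with ties broken by a fixed rule, the strategy is deterministic and uses only local information. It satisfies the hypotheses of Lemma \ref{lem:epoch}. It is therefore admissible, and $P(g)\le\ell^{c_8}$ for large $\ell$.

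\subsection{The cost}

Consider one epoch. Let $\mathcal E$ be the event that $|\Xi_0|\le\Lambda^2$ and that $|\nu_t|\le\log\ell$ for $t=1,\ldots,\tau$. Lemma \ref{lem:epoch}, Markov's inequality and the Gaussian tail bound give $\Pr(\mathcal E^c)\lesssim\Lambda^{-8}$.

\begin{lem}\label{lem:carry}
For large $\ell$, the jumps in Step 3 sum to zero on $\mathcal E$.
\end{lem}

\begin{proof}
Work on $\mathcal E$, and use the stable system \eqref{eq:Z}, \eqref{eq:Y}, \eqref{eq:R}. By the choice of $k_0$, from time $k_0$ until the final jump, $\Xi_t$ and $Y_t$ equal $O(\log\ell)$ plus their responses to the pulses. The response to a pulse is $O(h)$, and it is $O(h/\ell)$ once $k$ steps have passed. Since pulses are $2k$ steps apart,
\[
b^\tp Y^2_{t_m+k+k_1+1}=jh+O(\log\ell).
\]
Thus $\hat\jmath=j$. For the same reason, $\hat S_{t_m+k}$ and the vector $z=\sum_i(q^i+r^i)$ are both $O(\log\ell)$. In particular, $|q_m|\le n\ell$.

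By \eqref{eq:mod}, \eqref{eq:a} and Step 2(a), we have $a^\tp\hat S^i_{t_m+k}\equiv r^i_m\pmod Q$ for $i\ge3$. Therefore
\[
x^1+x^2\equiv a^\tp\hat S_{t_m+k}-\sum_{i=1}^nr^i_m=q_m+e\pmod Q,\qquad e=a^\tp\hat S_{t_m+k}-z_m ,
\]
and $|e|\le h$. Applying (S3) to $x=x^1+\theta+j\omega$ gives $\tilde q^1_m+\tilde q^2_m=q_m$. Hence the proposed jumps $F^{2kd}(\tilde q^i-q^i)$ sum to zero.

It remains to check that these jumps are the ones made. The proposed new state of controller $i$ is $F^{2kd}(r^i+\tilde q^i)$, plus the response of \eqref{eq:mod} to its observations, pulses and small jumps since Step 1. Its norm is $\lesssim\ell^2(1+\|F\|)^{2kd}=\Lambda/\ell$, which is below $\Lambda$ for large $\ell$.
\end{proof}

Three kinds of terms contribute to \eqref{eq:dev}. The small jumps contribute $\lesssim\ell^{-2}$. By \eqref{eq:flag}, each pulse has mean square $\lesssim h^3/\ell$. By Lemmas \ref{lem:epoch} and \ref{lem:carry}, the total jump in Step 3 satisfies
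\[
\E|J_\tau|^2\le\|J_\tau\|_4^2\,\Pr(\mathcal E^c)^{1/2}\lesssim\Lambda^{-2}.
\]
It follows from \eqref{eq:gap} that
\[
\mathcal G(\eps)\lesssim\frac{(\log\ell)^6}{\ell}+\eps\,\ell^{c_8}.
\]
Taking $\ell=\lceil\eps^{-1/(c_8+1)}\rceil$ proves the theorem for any $\alpha<1/(c_8+1)$. \qed

\section{Concluding Remarks}

We examined whether substitutable controllers can approach the centralized LQG cost over an infinite horizon when their individual efforts are priced. For regular systems whose compensator has no eigenvalue on the unit circle, a stabilizability test separates two regimes. When the compensator is unstable and every unstable mode involves at least three controllers, the required effort is exponential in the inverse of the excess cost, and periodic linear strategies give the optimal order of the gap. In all other cases, polynomial effort suffices.

We have not determined the leading constant in Theorem \ref{th:1} or the best exponent in Theorem \ref{th:2}. Our lower bound also does not cover compensators with eigenvalues on the unit circle, or controllers that share measurements exactly.

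\end{document}
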